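# Worst-Case Gradient Estimation from Recycled Evaluations: A Sharp Window Threshold via Adaptively Shifted Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based single-point zeroth-order methods estimate a gradient in $\mathbb R^d$ from the last $m$ randomly perturbed function evaluations. Each iterate depends on earlier perturbations, so the regression matrix has dependent rows, and the existing convergence analysis assumes that the estimate is accurate. We determine what random perturbations guarantee under arbitrary feedback.

Consider $m-1$ rows, $d<m\le 2d$, each a uniformly random unit vector plus an adaptively chosen shift of norm at most $R$. We prove that the worst-case smallest singular value is
$$\binom{d+R^2d}{d}^{-1/(2(m-d))}$$
up to a factor polynomial in $d$ and $1+R$. The same quantity governs the best gradient error of any estimator, in the worst case over smooth objectives and update rules. For fixed $R>0$ and a constant perturbation radius, this error is polynomial in $d$ exactly when $m-d=\Omega(d/\log d)$.

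We also give a weighted regression whose worst-case error at $m=2d$ and $R=3$ has the optimal order, a factor $d^{3/2}$ below that of unweighted regression. With high probability over horizons up to exponential in $d$, it attains two-point convergence rates on smooth objectives, with no assumption on the sample geometry.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ has an $L$-Lipschitz gradient and can be accessed only through its values. A single-point zeroth-order (SZO) method makes one evaluation per iteration, at a random perturbation $\hat x_t=x_t+\delta_tu_t$ of its iterate [2, 3].

Chen and Ren [1] proposed regression-based SZO (ReSZO), which fits a model to the last $m$ evaluations and descends along its gradient. They obtain the rates of two-point methods [4] up to a factor $C_d$. This factor comes from an assumed bound on the gradient error [1, Assumption 2]. The assumption is supported by a conjectured bound on a smallest singular value [1, Assumption 3], whose heuristic justification neglects the dependence between steps and perturbations. The heuristic gives $C_d=O(d)$, and their experiments suggest $C_d=O(\sqrt d)$.

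**Motivation.** This dependence is present whenever an optimization method reuses its samples, because it moves in response to what it has measured. Fresh randomness keeps each new sample away from any hyperplane fixed in advance. The window as a whole may still lie very close to a hyperplane determined afterwards. We therefore ask:

> *How many recycled evaluations make a gradient estimate reliable regardless of how the iterates move, and how accurate can that estimate be?*

**Contribution.** Write $p=m-d$, and assume $1\le p\le d$. Suppose each iterate lies within $R$ perturbation radii of the previous evaluation point.

1) (*Smallest Singular Value*). We determine the worst-case smallest singular value of an adaptively shifted random matrix, up to polynomial factors, for every $R\ge0$ (Theorem 1). For $R=1$ it is $2^{-d/p}$.

2) (*Window Threshold*). For a constant radius and large $d$, we determine the exact exponent of the best worst-case gradient error over all estimators (Theorem 3). For fixed $R>0$, a polynomial error is possible exactly when $p=\Omega(d/\log d)$. For $R=3$, the optimal order is possible exactly when $p=\Omega(d)$.

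3) (*Optimal Estimator*). A weighted regression attains the optimal order (Theorem 2), and unweighted regression does not (Proposition 1). For $m=2d$, the weighted method needs neither the accuracy assumption nor the factor $C_d$. This holds with high probability over horizons up to exponential in $d$ (Theorem 4).

The lower bounds are worst-case over update rules. They do not show that the particular trajectories in the experiments of [1] are ill-conditioned.

**Table 1.** Gradient error in units of $L\delta$. The last three rows are worst-case over update rules with constant radius $\delta$ and $R=3$, up to constant factors.

| Estimator | Source | Window | Error |
|---|---|---|---|
| Unweighted regression | [1], assumed | $d<m=O(d)$ | $O(C_d\,d)$ |
| Unweighted regression | Proposition 1 | $m=2d$ | $d^{5/2}$ |
| Weighted regression | Theorems 2, 3 | $m=2d$ | $d$ |
| Best possible | Theorem 3 | $d<m\le2d$ | $d\,e^{\Theta(d/(m-d))}$ |

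**Related Work.** Sankar, Spielman and Teng [5] showed that a square Gaussian matrix plus any *fixed* shift has a polynomially bounded inverse with high probability. For independent entries, Rudelson and Vershynin [6] obtained the optimal bound at every aspect ratio. An earlier covering argument of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [7] needs about $d/\log d$ extra rows. Theorem 1 shows that this requirement, which [6] removed for independent entries, is necessary for adaptive shifts.

Eigenvalue bounds for dependent data are standard in system identification [8] and smoothed bandit analysis [9]. They concern sample sizes that exceed $d$ by a large constant or logarithmic factor. Our Lemma 1 builds on the small-ball reasoning of [7, 8] and extends it to weights that depend on the entire window.

Model-based derivative-free optimization usually secures good sample geometry by explicit maintenance, by self-correcting replacement rules, or by fresh random samples [10, 11, 12]. Here the window is simply the last $m$ points. Our weights come from the classical random-walk model for tracking a drifting parameter with a Kalman filter; see [13].

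## 2 Preliminaries

An *update rule* chooses an iterate $x_t$ and a radius $\delta_t>0$ from all earlier directions, earlier function values and its own randomness. A direction $u_t\sim\mathrm{Unif}(\mathbb S_{d-1})$ is then drawn independently of the past, and $f$ is evaluated at $\hat x_t=x_t+\delta_tu_t$.

Index a window of $m$ consecutive points by $t=0,\dots,n$, so that
$$n=m-1=d+p-1.$$
Its normalized increments are
$$a_t=\frac{\hat x_t-\hat x_{t-1}}{\delta_t}=b_t+u_t,\qquad b_t=\frac{x_t-\hat x_{t-1}}{\delta_t},\qquad t=1,\dots,n.\tag{2}$$
The shift $b_t$ is determined before $u_t$ is drawn. Let $A\in\mathbb R^{n\times d}$ have rows $a_t^\top$. We call the rule and the matrix **$R$-adaptive** if $\|b_t\|\le R$ for all $t$.

Every adaptive choice of shifts arises from a rule, namely $x_t=\hat x_{t-1}+\delta b_t$. The radius used in [1] is
$$\delta_t=\|x_t-x_{t-1}\|.\tag{3}$$
It gives $R=2$ for steps of constant length, and $R=3$ whenever $\delta_{t-1}\le2\delta_t$.

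The unweighted estimator of [1] is
$$g^{\rm L}=\arg\min_g\sum_{t<n}\big(f(\hat x_t)-f(\hat x_n)-g^\top(\hat x_t-\hat x_n)\big)^2 .$$
Let $X$ be its design matrix, and consider an $R$-adaptive rule with constant radius $\delta$. Taking consecutive differences gives $\delta\|Av\|\le2\|Xv\|$ for every $v$. Each Taylor residual is at most $\frac L2(n(1+R)\delta)^2$. Hence
$$\|g^{\rm L}-\nabla f(\hat x_n)\|\le \frac{(1+R)^2n^{5/2}}{\sigma_{\min}(A)}\,L\delta .\tag{4}$$

Throughout, $d\ge8$ and $1\le p\le d$. The letters $c,C,d_0$ denote positive absolute constants, which may change between occurrences. Logarithms are natural.

## 3 Weighted Regression-Based Single-Point Zeroth-Order Optimization

A single linear model treats all samples in the window as measurements of the same gradient. We instead let the gradient drift and penalize the drift. Put
$$y_t=\frac{f(\hat x_t)-f(\hat x_{t-1})}{\delta_t},$$
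and let $g^{\rm W}$ be the last component $g_{n+1}$ of the minimizer of
$$\sum_{t=1}^n\big(y_t-a_t^\top g_t\big)^2+n\sum_{t=1}^n\|g_t-g_{t+1}\|^2 .$$
Eliminating the differences $g_t-g_{t+1}$ leaves a weighted least-squares problem, with solution
$$g^{\rm W}=H^{-1}A^\top W^{-1}y,\qquad H=A^\top W^{-1}A,\qquad W=I+\Sigma,\tag{5}$$
where
$$\Sigma_{st}=\frac{n+1-\max(s,t)}{n}\;a_s^\top a_t .$$
The matrix $\Sigma$ is positive semidefinite, and $H$ is almost surely invertible.

> **Algorithm 1 (W-ReSZO).** Input: $x_0$, step size $\eta$, initial radius $\delta_0$, window length $m$, horizon $T$.
>
> 1. For $t=0,\dots,m-1$, set $x_t=x_0$ and $\delta_t=\delta_0$, and evaluate $f(x_t+\delta_tu_t)$.
> 2. For $t=m-1,\dots,T-1$:
>    - compute $g_t^{\rm W}$ from the last $m$ evaluations by (5);
>    - set $x_{t+1}=x_t-\eta g_t^{\rm W}$;
>    - set $\delta_{t+1}$ by (3), using $\delta_0$ if the step is zero;
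>    - evaluate $f(x_{t+1}+\delta_{t+1}u_{t+1})$.

**Remark 1** (*Relation to ReSZO*). After initialization, only the regression differs from the linear method of [1]. The independent perturbations, the radius rule and the single evaluation per iteration are retained. The weights have no tuning parameter.

## 4 Theoretical Analysis

Proofs are given in Appendix A.

### 4.1 The smallest singular value

Define
$$B=\binom{d+R^2d}{d}=\prod_{i=1}^d\Big(1+\frac{R^2d}{i}\Big),\qquad h(s)=(1+s)\log(1+s)-s\log s,$$
with $h(0)=0$. Since $h(s)=\int_0^1\log(1+s/x)\,dx$, comparison with the integral gives
$$\log B=d\,h(R^2)+O\big(\log(d(1+R))\big).\tag{6}$$

**Theorem 1.** *Let $R\ge0$, $0<\alpha\le\frac12$ and $\Lambda=d(1+R)/\alpha$.*

*(i) Every $R$-adaptive matrix satisfies $\sigma_{\min}(A)\ge\Lambda^{-C}B^{-1/(2p)}$ with probability at least $1-\alpha$.*

*(ii) Some $R$-adaptive matrix satisfies $\sigma_{\min}(A)\le\Lambda^{C}B^{-1/(2p)}$ with probability at least $1-\alpha$. Its shifts depend only on earlier directions.*

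**Remark 2** (*Small Shifts*). The shifts need not be comparable to the noise. Take a square matrix and $R=d^{\gamma-1/2}$ with $0<\gamma<\frac12$. Then $R\to0$, but $h(R^2)\ge R^2$, so (ii) gives $\sigma_{\min}(A)\le\Lambda^C\exp(-d^{2\gamma}/2)$.

### 4.2 Gradient accuracy

When $p$ is proportional to $d$, polynomial factors matter. The next lemma avoids them, at the price of a larger constant in the exponent, and applies to the weighted matrix $H$.

**Lemma 1.** *For every update rule, every $R\ge0$ and every $0<\epsilon<1$,*
$$\Pr\Big(\max_t\|b_t\|\le R\ \text{ and }\ \lambda_{\min}(H)\le\epsilon^2\Big)\le\big(C_0(1+R)\big)^{3d}\,\epsilon^{p},$$
*where $C_0\ge1$ is an absolute constant.*

For $0<\alpha<1$, put
$$K(R,\alpha)=\Big(\big(C_0(1+R)\big)^{3d}/\alpha\Big)^{1/p}.$$

**Theorem 2.** *For every update rule, the following holds with probability at least $1-\alpha$. If $\max_t\|b_t\|\le R$, then simultaneously for all $L$-smooth functions $f$ evaluated on the window,*
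$$\|g^{\rm W}-\nabla f(\hat x_n)\|\le2K(R,\alpha)\,L\Big(n\sum_{t=1}^n\|\hat x_t-\hat x_{t-1}\|^2\Big)^{1/2}\le 2K(R,\alpha)(1+R)\,Ln\max_t\delta_t .$$

For $m=2d$, $R=3$ and $\alpha=e^{-d}$, the factor $K$ is an absolute constant. Because the bound is uniform in $f$, every $L$-smooth surrogate that interpolates the window has gradient error at most twice the bound.

To state optimality, fix a constant radius $\delta$. An *estimator* is any measurable, possibly randomized, function of the points and values in the window. It may know $L$, $\delta$ and the update rule. Let $\mathcal E(d,m,R)$ be the infimum of the numbers $E$ for which some estimator $g$ satisfies
$$\Pr\big(\|g-\nabla f(\hat x_n)\|\le E\,L\delta\big)\ge0.9$$
for every $L$-smooth $f$ and every $R$-adaptive rule. The function is fixed before the directions are drawn. By scaling, $\mathcal E$ does not depend on $L$ or $\delta$.

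**Theorem 3.** *Let $d\ge d_0$ and $d<m\le2d$.*

*(i) For every $R\ge0$,*
$$\log\mathcal E(d,m,R)=\frac{d\,h(R^2)}{2(m-d)}+O\big(\log(d(1+R))\big).$$

*(ii) For $R=3$,*
$$c\,d\,e^{cd/(m-d)}\le\mathcal E(d,m,3)\le d\,e^{Cd/(m-d)},$$
*and $g^{\rm W}$ achieves the upper bound.*

*(iii) If only rules with $\|x_t-x_{t-1}\|=\delta$ are allowed, the corresponding error is still at least $d^{-C}2^{d/(m-d)}$.*

Parts (i) and (ii) give the two thresholds stated in the introduction. Three of the four benchmarks in [1] use $m=d+10$. By (iii), no polynomial guarantee for that window can follow from the perturbations and the radius rule alone.

**Proposition 1.** *Let $m=2d$ and $d\ge d_0$. For every $3$-adaptive rule with constant radius and every $L$-smooth $f$, the error of $g^{\rm L}$ is at most $CL\delta d^{5/2}$ with probability at least $1-e^{-d}$. For the straight path $x_t=(t-n)\delta e_1$ and $f(x)=\frac L2(e_1^\top x)^2$, it is at least $cL\delta d^{5/2}$ with probability at least $1-C/d$.*

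**Remark 3** (*The Factor $C_d$*). This straight window has diameter $O(\delta d)$. Along it, the inequality in [1, Assumption 2] therefore requires $C_d\ge cd^{3/2}$, although $\sigma_{\min}(A)\ge c$ with high probability. The derivation of $C_d=O(d)$ in [1] uses the identity $(QM)^\dagger=M^\dagger Q^{-1}$ for an invertible $Q$. This holds for square invertible $M$, but fails in general for tall $M$.

### 4.3 Convergence

**Theorem 4.** *Let $f$ be $L$-smooth with $\Delta=f(x_0)-\inf f<\infty$. Let $\varepsilon>0$ and $0<\alpha<1$. Run Algorithm 1 with*
$$m=2d,\qquad K=K(3,\alpha/T),\qquad \eta=\frac1{100KLm},\qquad\delta_0=\eta\sqrt\varepsilon .$$
*With probability at least $1-\alpha$, some $t\le T$ satisfies $\|\nabla f(x_t)\|^2\le\varepsilon$, provided that either*

- *$T\ge m+2\Delta/(\eta\varepsilon)$, or*
- *$f$ is $\mu$-strongly convex and $T\ge m+(\eta\mu)^{-1}\log(1+2L\Delta/\varepsilon)$.*

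If $\log(T/\alpha)\le d$, then $\eta=\Theta(1/(dL))$. The evaluation counts are then
$$O\Big(d+\frac{dL\Delta}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big(d+\frac{dL}{\mu}\log\Big(1+\frac{L\Delta}{\varepsilon}\Big)\Big).$$
These are the usual two-point rates [4], which finite differences also achieve. The theorem shows that regression on recycled samples attains them with no assumption on the regression matrix.

## 5 An Explicit Example

The exponential loss already occurs for a rule that only steps along its latest direction, as classical SZO does. The example uses the familiar ill-conditioning of a bidiagonal matrix with dominant subdiagonal.

Let $\ell=\lfloor n/p\rfloor\ge d/p$. Divide $1,\dots,n$ into consecutive blocks of length $\ell$, with a possible incomplete block at the end. Set
$$x_t=\begin{cases}x_{t-1}+\delta u_{t-1},&t\text{ starts a block},\\ x_{t-1}-\delta u_{t-1},&\text{otherwise}.\end{cases}$$
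This rule obeys (3). Indexed within a complete block, its rows are $a_1=u_1$ and $a_j=u_j-2u_{j-1}$ for $j\ge2$. Thus
$$\sum_{j=1}^{\ell}2^{1-j}a_j=2^{1-\ell}u_\ell .$$

Delete the first row of each of the first $p$ blocks. Only $d-1$ rows remain, so some unit vector $v$ is orthogonal to all of them. By the identity, each deleted row has inner product at most $2^{1-\ell}$ with $v$ in absolute value. For every realization of the directions,
$$\sigma_{\min}(A)\le\sqrt p\;2^{1-d/p}.\tag{7}$$

## 6 Conclusion

In the worst case over feedback of fixed size $R>0$, a window of $d+p$ recycled evaluations loses a factor exponential in $d/p$, and Theorem 1 identifies the exponent. No estimator avoids this loss. With $p=d$ and $R=3$, a drift-aware regression has the optimal error order.

Three questions remain open here: the exact limit of the worst-case singular value when $p/d$ is fixed, the corresponding law for quadratic surrogates, and the best convergence rate of unweighted ReSZO along its own trajectories.

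## Appendix A: Proofs for the Theoretical Analysis

We write $\mathbb E_t$ for expectation conditional on everything determined before $u_t$ is drawn.

### A.1 Facts about the sphere

Let $u\sim\mathrm{Unif}(\mathbb S_{d-1})$. Let $u_\perp$ be its projection onto a fixed subspace $F$ of dimension $j$, and put $\beta=\|u_\perp\|^2$.

**(S1)** For a unit vector $v$, the density of $v^\top u$ is at most $\sqrt d$.

**(S2)** The beta distribution of $\beta$ gives $\mathbb E\beta=j/d$ and $\operatorname{Var}\beta\le2j/d^2$. Given $\beta$, the components of $u$ in $F$ and $F^\perp$ are independent and uniform on their spheres. For $j\ge3$ and a unit vector $v\perp F$,
$$\mathbb E\frac1\beta=\frac{d-2}{j-2},\qquad \mathbb E\frac{(v^\top u)^2}{\beta}=\frac1{j-2}.$$

**(S3)** For $j\ge4$ and $b\in F$, we have $\mathbb E\big[\|b+u_\perp\|^{-2}\mid\beta\big]\le1/\beta$. By rotational symmetry, this mean equals the average of $\|x\|^{-2}$ over a sphere of radius $\|b\|$ centered at a point of norm $\sqrt\beta$. The bound follows because $\|x\|^{-2}$ is superharmonic on $\mathbb R^j$.

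**(S4)** Let $U$ have at most $2d$ independent uniform rows. With probability at least $1-Ce^{-cd}$, all of the following hold:

- $\|U\|\le3$;
- every entry of the first column has magnitude at most $\frac14$;
- with that column deleted, the first $k$ rows have $k$-th singular value at least $\frac12$, for every $1\le k\le d/16$.

For (S4), normalize the rows of a Gaussian matrix. Then use the fact that the singular values of a $k\times N$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [14].

### A.2 Proof of Theorem 1(i)

Let $A_t$ consist of the first $t$ rows. Put $G_t=A_tA_t^\top$ and $V_t=A_t^\top A_t$. By (S1), $G_t$ is almost surely invertible for $t\le d$. Let $\mathsf e_q(M)$ denote the $q$-th elementary symmetric polynomial of the eigenvalues of $M$. Define
$$\Phi_t(\lambda)=\frac{\det(G_t+\lambda I)}{\det G_t}=\sum_q s_{t,q}\lambda^q,\qquad s_{t,q}=\mathsf e_q(G_t^{-1}),\qquad\Phi_0=1 .$$

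**Step 1: the first $d-3$ rows.** Fix $t\le d-3$. Let $v_i$ be the right singular vectors of $A_{t-1}$ with nonzero singular values, and let $w_i$ be the inverse squares of those values. Let $a_\perp$ be the projection of $a_t$ onto $\ker A_{t-1}$, which has dimension $j=d-t+1\ge4$. A Schur complement gives
$$\frac{\det(G_t+\lambda I)}{\det(G_{t-1}+\lambda I)}=\lambda+\|a_\perp\|^2+\sum_i(a_t^\top v_i)^2\frac{\lambda w_i}{1+\lambda w_i}.$$
Dividing by the same identity at $\lambda=0$ yields
$$\Phi_t=\Phi_{t-1}+\frac{\lambda\Phi_{t-1}+\sum_i(a_t^\top v_i)^2\Psi_i}{\|a_\perp\|^2},\qquad\Psi_i=\lambda w_i\prod_{l\ne i}(1+\lambda w_l).$$

Coefficient by coefficient, $0\le\Psi_i\le\Phi_{t-1}$ and $\sum_i\Psi_i=\lambda\Phi_{t-1}'$. By (S2) and (S3),
$$\mathbb E_t\frac1{\|a_\perp\|^2}\le\frac d{j-2},\qquad\mathbb E_t\frac{(a_t^\top v_i)^2}{\|a_\perp\|^2}\le\frac{d\,(b_t^\top v_i)^2+1}{j-2}.$$
Since $\sum_i(b_t^\top v_i)^2\le R^2$, comparing coefficients gives
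$$\mathbb E_ts_{t,q}\le\Big(1+\frac{R^2d+q}{j-2}\Big)s_{t-1,q}+\frac d{j-2}\,s_{t-1,q-1},$$
where $s_{t-1,-1}=0$.

The expectation of $\sum_{q\le p}d^{-q}s_{t,q}$ therefore grows at step $t$ by a factor of at most
$$1+\frac{R^2d+p+1}{j-2}\le\Big(1+\frac{R^2d}{j-2}\Big)e^{(p+1)/(j-2)}.$$
The index $j-2$ runs from $d-2$ down to $2$. Writing $S=\sum_{q\le p}s_{d-3,q}$, we obtain
$$\mathbb ES\le B\,d^{2p+1}.\tag{8}$$

**Step 2: the remaining $p+2$ rows.** Put $\sigma=\sigma_{\min}(A)$. The quantity $\mathsf e_{d-1}(V_n)$ is the sum of the Gram determinants of all sets of $d-1$ rows. Such a set omits $q\le p$ of the first $d-3$ rows and contains $q+2$ of the others. Adding a row multiplies a Gram determinant by at most $(1+R)^2$. Since $\mathsf e_{d-3-q}(G_{d-3})=s_{d-3,q}\det G_{d-3}$,
$$\det V_n\le\sigma^2\mathsf e_{d-1}(V_n)\le\sigma^2\big(2(1+R)^2\big)^{p+2}S\det G_{d-3}.\tag{9}$$

For $t>d-3$, choose a unit eigenvector of $V_{t-1}$ for its smallest eigenvalue, and let $\zeta_t$ be the absolute value of its inner product with $a_t$. For $t\le d$, this eigenvector lies in $\ker A_{t-1}$, so $\det G_t\ge\zeta_t^2\det G_{t-1}$. For $t>d$, we have $\lambda_{\min}(V_{t-1})\le\sigma^2$, and hence
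$$\det V_t=\big(1+a_t^\top V_{t-1}^{-1}a_t\big)\det V_{t-1}\ge\frac{\zeta_t^2}{\sigma^2}\det V_{t-1}.$$
There are $p-1$ steps of this second kind, and $\det G_d=\det V_d$. Combining these bounds with (9) gives
$$\sigma^{2p}\ge\frac{\prod_{t>d-3}\zeta_t^2}{\big(2(1+R)^2\big)^{p+2}S}.\tag{10}$$

By (S1), $\mathbb E_t\zeta_t^{-1/2}\le5\sqrt d$. Markov's inequality and (8) show that, with probability at least $1-\alpha$,
$$S\le\frac2\alpha Bd^{2p+1}\qquad\text{and}\qquad\prod_{t>d-3}\zeta_t^{-1/2}\le\frac2\alpha(5\sqrt d)^{p+2}.$$
Substitute these into (10) and take the $2p$-th root. ∎

### A.3 Proof of Theorem 1(ii)

If $p>d-3$, then $B^{1/(2p)}\le\Lambda^C$, and zero shifts suffice because $\sigma_{\min}(A)\le\sqrt n$. Assume now that $p\le d-3$.

**Step 1: construction.** Use zero shifts for $t\le p$ and for $t>d$. Let the columns of $P_p\in\mathbb R^{d\times p}$ be an orthonormal basis of the row space of $A_p$.

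For $p<t\le d$, let $v_t$ be a unit left singular vector of $P_{t-1}$ for its smallest, $p$-th, singular value. Set $b_t=Rv_t$. Let $u_\perp$ be the projection of $u_t$ onto $\ker A_{t-1}$, put $\beta=\|u_\perp\|^2$, and define
$$P_t=P_{t-1}-\beta^{-1}u_\perp a_t^\top P_{t-1},\qquad\Gamma_t=P_t^\top P_t .$$

By induction, the columns of $P_t$ lie in the row space of $A_t$. Hence $b_t\perp\ker A_{t-1}$ and $a_t^\top u_\perp=\beta$. It follows that
$$A_{t-1}P_t=A_{t-1}P_{t-1},\qquad a_t^\top P_t=0,\qquad\Gamma_t=\Gamma_{t-1}+\beta^{-1}P_{t-1}^\top a_ta_t^\top P_{t-1}.\tag{11}$$

Some unit vector $z\in\mathbb R^p$ makes $P_dz$ orthogonal to the last $p-1$ rows of $A$. By (11), $\|AP_dz\|=\|A_pP_pz\|\le\sqrt p$. Put $\chi_t=\operatorname{tr}\Gamma_t/\lambda_{\min}(\Gamma_t)$. Monotonicity of $\Gamma_t$ and the arithmetic–geometric mean inequality give
$$\sigma_{\min}(A)^2\le\frac p{\lambda_{\min}(\Gamma_{d-2})}\le\chi_{d-2}\,(\det\Gamma_{d-2})^{-1/p}.\tag{12}$$

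**Step 2: the eigenvalues stay balanced.** Let $p<t\le d-2$ and $j=d-t+1\ge3$. Since $\|P_{t-1}^\top v_t\|^2=\lambda_{\min}(\Gamma_{t-1})$, equation (11) gives
$$\chi_t\le\chi_{t-1}+\frac{2R^2}{\beta}+\frac{2\|P_{t-1}^\top u_t\|^2}{\beta\,\lambda_{\min}(\Gamma_{t-1})}.$$
By (S2), $\mathbb E_t[\chi_t+R^2d]\le\frac j{j-2}(\chi_{t-1}+R^2d)$. Starting from $\chi_p=p$, we obtain
$$\mathbb E\chi_{d-2}\le d^2(p+R^2d).\tag{13}$$

**Step 3: the determinant grows.** Put $w=v_t^\top u_t$, $Y=\beta+(R+w)^2$ and $\bar Y=j/d+R^2$. The matrix $P_{t-1}\Gamma_{t-1}^{-1}P_{t-1}^\top$ is an orthogonal projection whose range contains $v_t$. Therefore
$$\frac{\det\Gamma_{t-1}}{\det\Gamma_t}\le\frac\beta Y=\frac\beta{\bar Y}-\frac{\beta(Y-\bar Y)}{\bar Y^2}+\frac\beta Y\cdot\frac{(Y-\bar Y)^2}{\bar Y^2}.$$

The pair $(\beta,w)$ has the same law as $(\beta,-w)$. Thus
$$\mathbb E_t[\beta(Y-\bar Y)]=\operatorname{Var}\beta+\mathbb E_t[\beta w^2]\ge0 .$$
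Also, $\beta+w^2$ is the squared norm of a projection onto $j+1$ dimensions, so (S2) gives
$$\mathbb E_t(Y-\bar Y)^2\le\frac{2j+3}{d^2}+\frac{4R^2}d\le\frac{5\bar Y}d .$$
Using $\beta/Y\le1$ in the last term, we conclude that
$$\mathbb E_t\frac{\det\Gamma_{t-1}}{\det\Gamma_t}\le\frac{j+5}{j+R^2d}.$$

Multiply over $j=3,\dots,d-p$. Only $p+2$ factors of $B$ are missing, and each is at most $1+R^2d$. Hence
$$\mathbb E(\det\Gamma_{d-2})^{-1}\le d^5(1+R^2d)^{p+2}/B.\tag{14}$$
Apply Markov's inequality to (13) and (14), and substitute into (12). ∎

### A.4 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The weights depend on all rows, so we cannot condition on them. We represent them by an independent random walk instead.

Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\frac{\epsilon^2}{nd}I)$ vectors, independent of the trajectory. Put $\omega_t=\sum_{k\ge t}\xi_k$. Given $A$, the vector $(a_t^\top\omega_t)_t$ is centered Gaussian with covariance $\frac{\epsilon^2}d\Sigma$. Gaussian integration gives, for $z\in\mathbb R^d$,
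$$Z(z):=\mathbb E_\omega\exp\Big(-\frac d{2\epsilon^2}\sum_t\big(a_t^\top(z+\omega_t)\big)^2\Big)=(\det W)^{-1/2}\exp\Big(-\frac d{2\epsilon^2}z^\top Hz\Big).\tag{15}$$

Fix $z$ with $\|z\|\ge1$. Apply the Gaussian maximal inequality to the component of the walk along $z$. It shows that $\min_t\|z+\omega_t\|\ge\frac12$, except with probability at most
$$e^{-d/(8\epsilon^2)}\le e^{-n/(16\epsilon^2)}\le(4\epsilon)^n .$$
Condition on such a walk and reveal the rows in time order. By (S1), $a_t^\top(z+\omega_t)$ has conditional density at most $2\sqrt d$. Each of the $n$ factors in the first expression of (15) then has conditional mean at most $2\sqrt{2\pi}\,\epsilon\le6\epsilon$. Consequently,
$$\mathbb EZ(z)\le(10\epsilon)^n\qquad\text{for }\|z\|\ge1.\tag{16}$$

Let $Q$ be the integral of $Z(z)\mathbf 1\{\|z\|\ge1\}$ against $\mathcal N(0,I/d)$. By (16), $\mathbb EQ\le(10\epsilon)^n$.

Suppose the event in the lemma occurs, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$. Work in an eigenbasis and restrict the integral to $1\le z_1\le2$. This slab has Gaussian measure at least $e^{-2d}$. Since $\lambda_1\le\epsilon^2$,
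$$Q\ge(\det W)^{-1/2}\,e^{-4d}\prod_{i\ge2}\big(1+\lambda_i/\epsilon^2\big)^{-1/2}.$$

Hadamard's inequality gives $\det W\le(2(1+R)^2)^{2d}$. Also, $\operatorname{tr}H\le n(1+R)^2$ because $W\succeq I$. By the arithmetic–geometric mean inequality, the product is at least $(\epsilon/(2(1+R)))^{d-1}$. On this event, therefore,
$$Q\ge\big(C(1+R)\big)^{-3d}\epsilon^{d-1}.$$
Markov's inequality finishes the proof, since $n-(d-1)=p$. ∎

*Proof of Theorem 2.* By the mean value theorem, $y_t=a_t^\top\nabla f(z_t)$ for some $z_t$ on the segment $[\hat x_{t-1},\hat x_t]$. Set $z_{n+1}=\hat x_n$ and $w_k=\nabla f(z_k)-\nabla f(z_{k+1})$. Both $z_k$ and $z_{k+1}$ lie on segments with endpoint $\hat x_k$, so
$$\sum_k\|w_k\|^2\le4L^2\sum_t\|\hat x_t-\hat x_{t-1}\|^2 .$$

The residual $r=y-A\nabla f(\hat x_n)$ equals $Jw$, where $(Jw)_t=a_t^\top\sum_{k\ge t}w_k$. Since $JJ^\top=n\Sigma\preceq nW$, we have $\|W^{-1/2}r\|^2\le n\sum_k\|w_k\|^2$. Finally,
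$$g^{\rm W}-\nabla f(\hat x_n)=(W^{-1/2}A)^\dagger\,W^{-1/2}r,$$
and the pseudoinverse has norm $\lambda_{\min}(H)^{-1/2}$. Apply Lemma 1 with $\epsilon=1/K(R,\alpha)$. ∎

### A.5 Proof of Theorem 3

The upper bound in (i) follows from (4), (6) and Theorem 1(i). The upper bound in (ii) follows from Theorem 2. For the lower bounds, take $\delta=1$.

**Lemma 2.** *Fix an $R$-adaptive rule that ignores function values. Let $f_\xi$ depend linearly on $\xi\in\mathbb R^N$, and suppose $f_\xi$ is $L_0$-smooth with probability at least $0.9$ for standard Gaussian $\xi$. Suppose also that, with probability at least $0.9$ over the trajectory, some $k$-dimensional subspace $\mathcal Z\subseteq\mathbb R^N$ satisfies*
$$f_\zeta(\hat x_0)=\dots=f_\zeta(\hat x_n)=0,\qquad\|\nabla f_\zeta(\hat x_n)\|\ge\gamma\|\zeta\|\qquad\text{for all }\zeta\in\mathcal Z .$$
*Then $\mathcal E(d,m,R)\ge\gamma\sqrt k/(20L_0)$, even if only this rule is allowed.*

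*Proof.* Draw $\xi$ independently of the trajectory. Condition on a trajectory with such a subspace, on the component of $\xi$ orthogonal to $\mathcal Z$, and on the estimator's randomness. The estimate is now fixed, and the component of $\xi$ in $\mathcal Z$ is still standard Gaussian.

An error of at most $\gamma\sqrt k/20$ confines that component to a ball of radius $\sqrt k/20$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so this has probability at most $(\sqrt e/20)^k<0.1$.

With probability at least $0.7$, then, $f_\xi$ is $L_0$-smooth and the error exceeds $\gamma\sqrt k/20$. Averaging over $\xi$ gives one fixed $L_0$-smooth function on which the estimator fails with probability at least $0.7$. ∎

**Lower bounds in (i) and (iii).** Start at $x_0=0$. Use the rule of Theorem 1(ii) for (i), and the rule of Section 5, with $R=2$, for (iii). Let $\bar\sigma$ be the deterministic upper bound on $\sigma_{\min}(A)$ given by Theorem 1(ii) with $\alpha=0.05$, or by (7), respectively. In this part, "polynomial" means at most $(d(1+R))^C$.

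The norms and mutual distances of the points are at most $D=2d(1+R)$. By (S1) and a union bound, their first coordinates are pairwise at least $d^{-3}$ apart, except with probability at most $4d^{-1/2}\le0.05$.

Let $M=\lceil4\pi Dd^4\rceil$, and define the unit vectors
$$\varphi(x)=M^{-1/2}\big(\cos(k\,e_1^\top x/D),\ \sin(k\,e_1^\top x/D)\big)_{k=1}^M\in\mathbb R^{2M}.$$
For $s\ne t$, summing a geometric series gives
$$|\varphi(\hat x_s)^\top\varphi(\hat x_t)|\le\frac{\pi Dd^3}{M}\le\frac1{4d}.$$
The Gram matrix of these vectors is thus at least $I/2$. Every vector $r$ of values on the window is therefore interpolated by some function $\psi^\top\varphi$ with $\|\psi\|\le\sqrt2\|r\|$. The gradient and Hessian of $\psi^\top\varphi$ have norm at most $M^2\|\psi\|$.

Consider the family
$$f_{(\theta,\theta_0,\psi)}(x)=\bar\sigma^{-1}(\theta^\top x+\theta_0)+\psi^\top\varphi(x).$$
By Markov's inequality, it is $L_0$-smooth with probability at least $0.9$, where $L_0=M^2\sqrt{20M}$ is polynomial.

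Let $v$ be a unit vector with $\|Av\|\le\bar\sigma$. Take $\theta=v$ and $\theta_0=-v^\top\hat x_n$. The affine part has magnitude at most $\sqrt n$ on the window, so some $\psi$ with $\|\psi\|\le3d$ cancels it there. The resulting parameter vector has polynomial norm, and its gradient at $\hat x_n$ has norm at least $\bar\sigma^{-1}-3dM^2$.

If $\bar\sigma^{-1}\ge6dM^2$, Lemma 2 with $k=1$ gives
$$\mathcal E\ge\big(d(1+R)\big)^{-C}\,\bar\sigma^{-1}.\tag{17}$$
Otherwise, $\bar\sigma^{-1}$ is itself polynomial. Repeat the construction with $D$ in place of $\bar\sigma$ and with $v=e_2$, which satisfies $\|Av\|\le D$. The second coordinate of the gradient is then $1/D$, so (17) again holds after increasing $C$. Together with (6) and (7), this proves both lower bounds.

**Lower bound in (ii) when $p>d/640$.** Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$, with gradient and Hessian bounded by an absolute constant. Use
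$$x_t=(t-n)e_1,\qquad f_w(x)=\chi(8x/d)\,w^\top x .$$
This rule is $2$-adaptive, and we may take $L_0=C/\sqrt d$.

At most $d/4+2$ points of the window have norm at most $d/4$. Their orthogonal complement contains a subspace $\mathcal Z$ of dimension $\lceil d/2\rceil$, and Lemma 2 applies with $\gamma=1$. It gives $\mathcal E\ge cd$, which suffices because $d/p<640$.

**Lower bound in (ii) when $p\le d/640$.** Put $q=2p$ and $\ell=\lfloor n/q\rfloor$. Let $\bar u_t$ be $u_t$ with its first coordinate set to zero. Start at $x_0=0$ and use the $3$-adaptive rule
$$b_t=e_1\quad(t\le q),\qquad b_t=e_1-2\bar u_{t-q}\quad(t>q).$$
Assume that (S4) holds for $u_1,\dots,u_n$ and that $|e_1^\top u_0|\le\frac14$. Then $\|\hat x_t\|\le5q$ for $t\le q$, and $e_1^\top\hat x_t\ge t/2$ for $t\ge1$. So $\chi_q(x):=\chi(x/(5q))$ equals $1$ at $\hat x_t$ for $t\le q$, and vanishes near $\hat x_t$ for $t>20q$.

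The space
$$\mathcal V=\{v\perp e_1:\ a_t^\top v=0\text{ for }q<t\le n\}$$
has dimension at least $d-1-(n-q)=p$. For $v\in\mathcal V$ and $t>q$, we have $u_t^\top v=2u_{t-q}^\top v$. For $t\le q$, it follows that
$$a_t^\top v=2^{1-\ell}\,u_{t+(\ell-1)q}^\top v .$$
Hence $\|Av\|\le6\cdot2^{-\ell}\|v\|$.

On $e_1^\perp$, the first $20q$ rows of $A$ act as $(I-2S^q)\bar U$. Here $\bar U$ has rows $\bar u_1^\top,\dots,\bar u_{20q}^\top$, and $S$ is the lower shift matrix. Since $\|(I-2S^q)^{-1}\|\le2^{20}$, fact (S4) provides a linear map $v\mapsto w\perp e_1$ such that
$$a_t^\top w=-a_t^\top v\quad(t\le20q),\qquad\|w\|\le C2^{-\ell}\|v\| .$$

The function
$$F_v(x)=\big(v+\chi_q(x)w\big)^\top(x-\hat x_q)$$
vanishes at every point $\hat x_t$ of the window:

- for $t\le q$, the cutoff equals $1$ and $v+w$ is orthogonal to $a_1,\dots,a_q$;
- for $q<t\le20q$, both $v$ and $w$ are orthogonal to $a_{q+1},\dots,a_t$;
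- for $t>20q$, the cutoff vanishes and $v$ is orthogonal to $a_{q+1},\dots,a_t$.

Moreover, $\nabla F_v(\hat x_n)=v$.

Each $F_v$ belongs to the family
$$f_{(\theta,\theta_0,w,w_0)}(x)=2^{\ell}(\theta^\top x+q\theta_0)+\chi_q(x)(w^\top x+qw_0).$$
Its parameter is linear in $v$ and has norm at most $C2^{-\ell}\|v\|$. For this family we may take $L_0=C\sqrt d/q$. Lemma 2 with $k=p$ and $\gamma=c2^\ell$ gives
$$\mathcal E\ge c\,d\,(p/d)^{3/2}\,2^{d/(2p)}\ge c'\,d\,e^{c'd/p}.$$
This completes the proof of Theorem 3. ∎

### A.6 Proof of Proposition 1

Since $W\succeq I$, we have $\sigma_{\min}(A)^2\ge\lambda_{\min}(H)$. The upper bound follows from Lemma 1 and (4).

For the lower bound, take $L=\delta=1$ and assume (S4). Write $u_t'$ for the last $d-1$ coordinates of $u_t$, and let $U'$ have rows $u_0'^\top,\dots,u_{n-1}'^\top$. The first column $s$ of $X$ satisfies $|s_t-(t-n)|\le\frac12$. The other columns form $U'-\mathbf 1u_n'^\top$. The Taylor residuals are $r_t=s_t^2/2$.

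Write the estimation error as $(\xi_1,\xi')$, and set
$$z=r-\xi_1s+(u_n'^\top\xi')\mathbf 1 .$$
The regression residual is $z-U'\xi'$. Let $\Pi$ be the projection in $\mathbb R^{d-1}$ orthogonal to $u_n'$. Projecting the last $d-1$ normal equations gives $\Pi U'^\top z=\Pi U'^\top U'\xi'$. Hence
$$\|\Pi U'^\top z\|\le9\|\xi'\|.\tag{18}$$

The entries of $z$ are the values at $s_t$ of a quadratic with leading coefficient $\frac12$. For large $n$, at least half of the $s_t$ are at distance at least $n/10$ from both of its complex roots. Thus $\|z\|\ge cn^{5/2}$.

Now condition only on $u_n$ and the first coordinates, taking the latter to have magnitude at most $\frac14$. This fixes $\operatorname{span}(r,s,\mathbf 1)$, which contains $z$. The rows of $U'$ are independent and uniform on spheres with squared radii $\rho_t\in[\frac{15}{16},1]$. For fixed unit vectors $v,w\in\mathbb R^n$, the quantity
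$$\langle\Pi U'^\top v,\ \Pi U'^\top w\rangle$$
has mean $\frac{d-2}{d-1}\sum_t\rho_tv_tw_t$. Its variance is $O(1/d)$, because the terms belonging to different unordered pairs of rows are uncorrelated.

Apply Chebyshev's inequality to an orthonormal basis of the span, which has at most three elements. With probability $1-O(1/d)$, we get $\|\Pi U'^\top v\|\ge\|v\|/2$ throughout the span. With (18), this gives $\|\xi'\|\ge cn^{5/2}$. ∎

### A.7 Proof of Theorem 4

By a union bound, with probability at least $1-\alpha$ the implication in Theorem 2 holds with $R=3$ for every window that the algorithm uses. Work on this event. Put $\gamma_t=\|\nabla f(x_t)\|$, and suppose for contradiction that $\gamma_t>\sqrt\varepsilon$ for all $t\le T$. We show by induction that
$$\|g_t^{\rm W}-\nabla f(x_t)\|\le\gamma_t/4\qquad(n\le t<T).\tag{19}$$

Assume (19) for $n\le s<t$. For these $s$,
$$\tfrac34\eta\gamma_s\le\delta_{s+1}\le\tfrac54\eta\gamma_s,\qquad\gamma_{s+1}\ge\big(1-\tfrac54\eta L\big)\gamma_s\ge\Big(1-\frac1{8m}\Big)\gamma_s .$$
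The iterate is constant during initialization. Hence $\gamma_s\le\frac87\gamma_{s'}$ whenever $s\le s'\le t$ and $s'-s\le m$.

Together with $\delta_0=\eta\sqrt\varepsilon$, this shows that every radius in the current window is at most $3\eta\gamma_t$, and that $\delta_{s-1}\le2\delta_s$. Thus $\|b_s\|\le3$ throughout the window. Theorem 2 and smoothness give
$$\|g_t^{\rm W}-\nabla f(x_t)\|\le(24Kn+3)L\eta\gamma_t\le\gamma_t/4,$$
which proves (19).

The descent inequality now yields
$$f(x_{t+1})\le f(x_t)-\tfrac34\eta\gamma_t^2+\tfrac{25}{32}L\eta^2\gamma_t^2\le f(x_t)-\tfrac12\eta\gamma_t^2 .$$
Summing over $n\le t<T$ contradicts the first condition on $T$.

Under strong convexity, $\gamma_t^2\ge2\mu(f(x_t)-\inf f)$. The optimality gap therefore contracts by a factor $1-\eta\mu$ at each step, and
$$\gamma_T^2\le2L\big(f(x_T)-\inf f\big)\le2L\Delta\,e^{-\eta\mu(T-n)}.$$
Under the second condition on $T$, the right side is at most $\varepsilon$, again a contradiction. ∎
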